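# LOCAL CONVERGENCE OF PROJECTIONS ONTO SUBANALYTIC SETS IN ARBITRARY ORDER, AND SYSTEMS OF REGULARIZED NONCONVEX VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that successive nearest point projections onto finitely many closed semialgebraic or subanalytic subsets of $\mathbb R^n$ converge when they start near a common point. The order of the projections is arbitrary, and no convexity, prox-regularity or transversality is assumed. The limit lies in every set that is used infinitely often, and for the cyclic order the rate is at least polynomial. The proof rests on an asymptotic Pythagoras theorem in which $t^2$ is replaced by $t^2\log(1/t)$. It also covers proximal steps for nonnegative, lower semicontinuous, globally subanalytic functions near a common zero. We deduce local convergence of the proximal algorithm for cyclic systems of regularized nonconvex variational inequalities with globally subanalytic data, up to and including the critical value $1$ of the loop constant.

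*Mathematics Subject Classification:* 49J40, 47J25, 32B20, 65K10.

*Key words and phrases:* system of regularized nonconvex variational inequalities, cyclic projections, unrestricted projections, subanalytic sets, preparation theorem, convergence analysis.

## 1. Introduction

Variational inequalities go back to Stampacchia [21], and projection algorithms are the usual way of solving them. Salahuddin [20] studied a cyclic system of $N$ regularized variational inequalities on a prox-regular set. He rewrote it as a fixed point problem and imposed conditions that make the iteration a contraction. This leaves open what happens on nonconvex sets when there is no contraction.

The difficulty is already present when all operators vanish. One then has closed sets $K_1,\dots,K_N\subset\mathbb R^n$ with a common point $z$, and the iteration $x_{k+1}\in P_{K_{i_k}}(x_k)$. Does it converge when $x_0$ is near $z$?

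For convex sets it does, in any order [1, 9]. For nonconvex sets, local linear convergence is known under regularity of the sets together with transversality or a linear error bound [6, 14, 16]. The closest results for tangential intersections concern two sets. Noll and Rondepierre [18] proved local convergence for two subanalytic sets, one of which is Hölder regular. Drusvyatskiy, Ioffe and Lewis [8] treated two arbitrary closed semialgebraic sets, one of them bounded, and showed that locally the distance from the iterates to the intersection tends to zero. These proofs, like the treatment of averaged projections in [2], apply the Łojasiewicz inequality to a quantity that the algorithm decreases. For three or more sets no such quantity is evident; compare [4].

In this paper we answer the question affirmatively for any finite number of closed subanalytic sets and any order. To our knowledge, convergence of the iterates is new even for two arbitrary semialgebraic sets, and for cyclic projections onto three analytic manifolds.

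Put $\omega(t)=t^2\log(1/t)$. We show that, for $x_0$ near $z$,

$$\omega(\|x_0-z\|)=\omega(\|x_m-z\|)+\sum_{k<m}\omega(\|x_k-x_{k+1}\|)+O(\|x_0-z\|^2),\tag{1.1}$$

uniformly in $m$, in the order, and in the choice of nearest points. For affine subspaces, Pythagoras' theorem gives the same identity with $t^2$ and no error term. The logarithm makes the identity insensitive to the orders of tangency. The reason is that the derivation $t\log(1/t)\,d/dt$ acts on every power $u=t^q$ by the same rule $u\mapsto u\log(1/u)$.

The argument extends to proximal steps. It gives local convergence for the system of Section 3, with globally subanalytic data, whenever the loop constant satisfies $\Theta\le1$. All results are local and finite-dimensional, and we do not treat the general set-valued operators of [20].

Several ingredients have antecedents. Functions with gradients tangent to given subspaces were used for products of linear projections in [11]. Lifting vector fields along a cell decomposition comes from the theory of Lipschitz stratifications [17, 19], which has been applied to subgradient sequences in [13]. Lemmas 2.4 and 2.7 below are variants of known regularity results [12, 19]. Envelopes of paraboloids are used to extend jets in [3], and the near-additivity of $t\log|t|$ is familiar from [10].

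## 2. Preliminaries

We work in Euclidean space, and $B(z,\delta)$ is an open ball.

**DEFINITION 2.1.** For a proper lower semicontinuous (lsc) function $f:\mathbb R^n\to(-\infty,+\infty]$, let
$$\operatorname{prox}_f(x)=\operatorname*{argmin}_y\{f(y)+\tfrac12\|y-x\|^2\}.$$
This set is nonempty if $f\ge0$. For the indicator function of a closed set $K$, it is the set $P_K(x)$ of nearest points.

**DEFINITION 2.2.** A subset of $\mathbb R^n$ is *globally subanalytic* if its image under $x\mapsto(x_j/\sqrt{1+x_j^2})_j$ is subanalytic in $\mathbb R^n$. We call such sets *definable*. A function is definable if the graph of its finite part is definable.

Semialgebraic sets and compact subanalytic sets are definable. We use the following facts from [7].

- First-order formulas in definable sets define definable sets.
- Finitely many definable sets and functions admit a compatible $C^2$ cell decomposition.
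- $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$.
- A definable function of $t>0$ that tends to $0$ as $t\to0$ is $O(t^\gamma)$ for some $\gamma>0$.

The letter $c$ denotes constants that depend only on the fixed data. They never depend on the variable points or on the number $A\ge1$ used below.

The next statement is the preparation theorem of Parusiński [19] and Lion and Rolin [15]. See [5] for the form with several functions.

**PROPOSITION 2.3.** *Let finitely many real-valued definable functions on $\mathbb R^m\times\mathbb R$ be given. Any finite definable partition of $\mathbb R^m\times\mathbb R$ can be refined into finitely many definable cells, each a graph $\{y=\theta(x)\}$ or a band $\{\theta_1(x)<y<\theta_2(x)\}$ over a base in $\mathbb R^m$, with the following property. For each band there is a definable function $\theta$ on its base, with graph disjoint from the band, such that on the band each given function has the form*
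$$f=\mu_0\,\Psi(\mu_1,\dots,\mu_l),\qquad \mu_j=a_j(x)\,|y-\theta(x)|^{q_j}.$$
*Here the $a_j$ are definable, $q_j\in\mathbb Q$, the map $(\mu_1,\dots,\mu_l)$ is bounded, and $\Psi$ is analytic and positive near the closure of its range.*

**LEMMA 2.4.** *For finitely many definable functions $h:\mathbb R^k\to\mathbb R$, $k\ge1$, there is a nonempty closed definable set $Z$ with $\dim Z<k$, outside which each $h$ is $C^1$ and*
$$\operatorname{dist}(u,Z)\,\|\nabla h(u)\|\le c\,|h(u)|.$$

*Proof.* Apply Proposition 2.3 with one of the coordinates as $y$. On a band, $(y-\theta)\partial_y\mu_j=q_j\mu_j$, so $|y-\theta|\,|\partial_yh|\le c|h|$. Do this for every coordinate. Let $Z$ be a nonempty closed definable set of dimension less than $k$ that contains all graph cells, the graphs of all centres $\theta$, and the points near which some $h$ is not $C^1$. ∎

For a scalar or a vector $a$, put
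$$\Omega(a)=a\log\frac1{\|a\|},\qquad Q(a)=\tfrac12\omega(\|a\|)+\tfrac14\|a\|^2.$$
The functions $\omega,\Omega,Q$ are given the value $0$ at the origin. Then $\nabla Q=\Omega$.

**LEMMA 2.5.** *Let $R(a,b)=Q(a+b)-Q(a)-\langle\Omega(a),b\rangle-Q(b)$. Then*
$$\|\Omega(a+b)-\Omega(a)-\Omega(b)\|\le c(\|a\|+\|b\|),\tag{2.1}$$
$$-c(\|a\|\|b\|+\|b\|^2)\le R(a,b)\le c\|b\|^2.\tag{2.2}$$

*Proof.* When $(a,b)$ is multiplied by $t>0$, the terms containing $\log t$ cancel. So the left side of (2.1) and $R$ are positively homogeneous of degrees $1$ and $2$. Both are continuous, and (2.1) follows.

For (2.2) we may take $\|b\|=1$. On $\|a\|\le2$ the function $R$ is bounded. The Hessian of $Q$ at $u$ has eigenvalues among $\log(1/\|u\|)$ and $\log(1/\|u\|)-1$. For $\|a\|\ge2$ these lie in $[-\|a\|-1,0]$ along the segment $[a,a+b]$, and Taylor's formula applies. ∎

**DEFINITION 2.6.** A *frame* $\mathcal A$ on $\mathbb R^m$ consists of a finite partition into definable $C^1$ submanifolds, called *pieces*, and finitely many definable functions $\mathbb R^m\to\mathbb R$. On each piece, each function is required to be $C^1$ and positive, negative or identically zero. For $x$ in a piece $S$ and $A\ge1$, put
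$$\Gamma_{\mathcal A}(x,A)=\{v\in T_xS:\ |f'(x)v-\Omega(f(x))|\le A|f(x)|\ \text{ for all functions } f \text{ of }\mathcal A\},$$
where $f'$ is the derivative along $S$.

Any finite family of definable sets and real-valued functions can be included in a frame, so that the sets are unions of pieces. *Refining* a frame means subdividing its pieces or adding functions. This can only shrink the sets $\Gamma_{\mathcal A}(x,A)$.

A *$k$-sheet* is a set which, after a permutation of coordinates, is the graph of a definable $C^2$ map $g:U\to\mathbb R^{n-k}$ with bounded derivative, where $U\subset\mathbb R^k$ is open and nonempty.

A definable set $Y$ of dimension $k\ge1$ is a disjoint union of finitely many $k$-sheets and a set of smaller dimension. Indeed, every $k$-plane is the graph, over some coordinate $k$-plane, of a matrix with entries in $[-1,1]$. Split the $k$-dimensional cells of $Y$ according to such a coordinate plane for their tangent spaces, and decompose each part into cells with these $k$ coordinates placed first. The resulting $k$-dimensional cells are sheets.

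If $s$ is the least possible number of sheets, the *complexity* of $Y$ is the pair $(k,s)$, ordered lexicographically. Finite sets have complexity $(0,0)$.

**LEMMA 2.7.** *Let $Y\subset\mathbb R^n$ be closed, definable and infinite, and let $\mathcal A$ be a frame. After refining $\mathcal A$, there is a definable $C^1$ submanifold $M$, open in $Y$, such that $Y'=Y\setminus M$ is nonempty and has smaller complexity, and the following hold for $x\in M$ and $d=\operatorname{dist}(x,Y')$:*

(i) *the piece containing $x$ coincides with $M$ near $x$;*

(ii) *$d\,|f'(x)e|\le c\,|f(x)|\,\|e\|$ for all functions $f$ of $\mathcal A$ and all $e\in T_xM$;*

(iii) *$d\cdot\operatorname{dist}(x'-x,T_xM)\le c\|x'-x\|^2$ for all $x'\in Y$.*

*Proof.* Let $G$, the graph of $g:U\to\mathbb R^{n-k}$, be a sheet in a minimal decomposition of $Y$. Refine $\mathcal A$ so that $G$ is a union of pieces. Apply Lemma 2.4 to the functions $f(u,g(u))$ and to the first partial derivatives of $g$, all extended by zero outside $U$.

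Enlarge $Z$, keeping it closed, definable and of dimension less than $k$, so that it contains:

- $\partial U$ and one point of $U$;
- the projections of the pieces in $G$ of dimension less than $k$;
- the projection of $G\cap\overline{Y\setminus G}$.

Let $M$ be the graph of $g$ over $U\setminus Z$. Then $M$ is open in $Y$ and (i) holds. The set $Y'$ consists of the other sheets and a nonempty set of dimension less than $k$, so its complexity is smaller.

Let $x=(u,g(u))\in M$ and $\tau=\operatorname{dist}(u,Z)$. Then $B(u,\tau)\subset U\setminus Z$. Lift to $G$ a radius of this ball that ends in $Z$. The lift has length at most $c_1\tau$, where $c_1\ge1$ is a constant. It tends to a point of $Y$ lying over $Z$, hence to a point of $Y'$. Thus $d\le c_1\tau$, and (ii) follows from Lemma 2.4.

Assertion (iii) is clear if $\|x'-x\|\ge d/(2c_1)$. Otherwise $x'=(u',g(u'))\in M$ with $u'\in B(u,\tau/2)$. On this ball $\|g''\|\le c/\tau$ by Lemma 2.4, and Taylor's formula gives (iii). ∎

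## 3. System of Regularized Nonconvex Variational Inequalities

Let $\varphi_1,\dots,\varphi_N$ be proper lsc functions on $\mathbb R^n$, and let $\kappa_1,\dots,\kappa_N<1$ be real numbers. We seek $z_i\in\operatorname{dom}\varphi_i$ such that, with $z_{N+1}=z_1$,

$$\varphi_i(y)-\varphi_i(z_i)+\langle z_i-z_{i+1},y-z_i\rangle+\frac{\kappa_i}2\|y-z_i\|^2\ge0\qquad(y\in\mathbb R^n,\ i=1,\dots,N).\tag{3.1}$$

We call (3.1) a *system of regularized nonconvex variational inequalities*. Its *loop constant* is $\Theta=\prod_i(1-\kappa_i)^{-1}$.

**REMARK 3.1.** Take the auxiliary maps of [20] to be identities and its operators to be gradients. Its system then asks for points $x_i$ of a closed set $K$ with
$$\langle\eta_i\nabla F_i(x_{i+1})+x_i-x_{i+1},y-x_i\rangle+\tfrac1{2r}\|y-x_i\|^2\ge0\qquad(y\in K).$$
Suppose that $r>1$, $\eta_i>0$, $\eta_i\nabla F_i$ is nonexpansive, and $F_i-\frac{\beta_i}2\|\cdot\|^2$ is convex, where $0\le\eta_i\beta_i<1$.

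The function $H_i=\frac12\|\cdot\|^2-\eta_iF_i$ is convex, and its conjugate $H_i^*$ is $(1-\eta_i\beta_i)^{-1}$-strongly convex. So the equation $q_i=\nabla H_i(x_{i+1})$ is an inequality of the form (3.1), with $\varphi=H_i^*-\frac12\|\cdot\|^2$ and $(1-\kappa)^{-1}=1-\eta_i\beta_i$. With the $q_i$ as extra unknowns we obtain a system (3.1) of length $2N$, for which $\Theta=(\frac r{r-1})^N\prod_i(1-\eta_i\beta_i)$.

**LEMMA 3.2.** *Let $(z_i)$ solve (3.1), and let $\Theta\le1$. Put $t_{N+1}=1$ and $t_i=t_{i+1}/(1-\kappa_i)$. Define $f_0(u)=\frac{1-\Theta}{2\Theta}\|u\|^2$ and, for $1\le i\le N$,*
$$f_i(u)=\frac1{t_it_{i+1}}\Big[\varphi_i(z_i+t_iu)-\varphi_i(z_i)+\langle z_i-z_{i+1},t_iu\rangle+\frac{\kappa_i}2\|t_iu\|^2\Big].$$
*These functions are nonnegative and lsc, and vanish at $0$. Moreover:*

(a) *$z_i+t_iu\in\operatorname{prox}_{\varphi_i}(z_{i+1}+t_{i+1}v)$ if and only if $u\in\operatorname{prox}_{f_i}(v)$, and $\operatorname{prox}_{f_0}(v)=\{\Theta v\}$;*

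(b) *if $u$ is a common zero of $f_0,\dots,f_N$, then the points $\bar z_i=z_i+t_iu$ solve (3.1).*

*Proof.* Nonnegativity is (3.1). Since $(1-\kappa_i)t_i=t_{i+1}$, the difference
$$\varphi_i(z_i+t_iu)+\tfrac12\|z_i+t_iu-z_{i+1}-t_{i+1}v\|^2-t_it_{i+1}\big(f_i(u)+\tfrac12\|u-v\|^2\big)$$
does not depend on $u$. This gives the equivalence in (a). The formula for $f_0$ is immediate.

In (b), $f_0(u)=0$ gives $t_1u=\Theta u=t_{N+1}u$, so $\bar z_{N+1}=\bar z_1$. Using $\kappa_it_i=t_i-t_{i+1}$, the left side of (3.1) at $(\bar z_i)$ equals
$$t_it_{i+1}\big[f_i((y-z_i)/t_i)-f_i(u)\big]\ge0.\qquad∎$$

## 4. Main results

We first show that the vectors of Definition 2.6 can be lifted, and hence carried from one point to another.

**LEMMA 4.1.** *For each frame $\mathcal A$ on $\mathbb R^m\times\mathbb R^l$ there is a frame $\mathcal B$ on $\mathbb R^m$ with the following property. For all $(x,y)$, all $A\ge1$ and all $v\in\Gamma_{\mathcal B}(x,A)$, there is $w$ with $(v,w)\in\Gamma_{\mathcal A}((x,y),cA)$.*

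*Proof.* By iteration we may take $l=1$. Apply Proposition 2.3 to the partition and the functions of $\mathcal A$. The functions of $\mathcal B$ are all coefficients $a_j$ from the bands and all functions $f(x,\theta(x))$ from the graph cells, extended by zero. Choose its pieces so that every base is a union of pieces, on which the centres and the finite boundary functions of the cells are also $C^1$.

The part of the cell of $(x,y)$ that lies over the piece of $x$ is a $C^1$ submanifold of a piece of $\mathcal A$. It suffices to find $(v,w)$ tangent to this submanifold and satisfying the required estimates.

On a graph cell take $w=\theta'(x)v$. The estimates hold by the choice of $\mathcal B$.

On a band take
$$w=\theta'(x)v+\Omega(y-\theta(x)),$$
and let $D$ denote differentiation along $(v,w)$. Then $D\log|y-\theta|=-\log|y-\theta|$. Each $a_j$ either vanishes on the piece of $x$ or satisfies $\big|D\log|a_j|+\log|a_j|\big|\le A$. Hence each $\mu_j$ either vanishes on our submanifold or satisfies
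$$\big|D\log|\mu_j|+\log|\mu_j|\big|\le A.$$
For $j\ge1$ the function $\mu_j$ is bounded, so $|D\mu_j|\le|\Omega(\mu_j)|+A|\mu_j|\le cA$. Thus the factor $\Psi$ of $f$ satisfies $|D\log\Psi|\le cA$, and also $|\log\Psi|\le c$. Therefore $f$ either vanishes on the submanifold or satisfies $\big|D\log|f|+\log|f|\big|\le cA$. In both cases $|Df-\Omega(f)|\le cA|f|$. ∎

**LEMMA 4.2.** *For each frame $\mathcal A$ on $\mathbb R^n$ there is a frame $\mathcal A'$ on $\mathbb R^n$ with the following property. For all $x,y\in\mathbb R^n$, $A\ge1$ and $v\in\Gamma_{\mathcal A'}(y,A)$, there is*
$$w\in\Gamma_{\mathcal A}(x,cA)\quad\text{with}\quad\|w-v-\Omega(x-y)\|\le cA\|x-y\|.\tag{4.1}$$

*Proof.* Take a frame in the variables $(y,x)$ that includes the sets $\mathbb R^n\times S$ for all pieces $S$ of $\mathcal A$, the functions $f(x)$ of $\mathcal A$, and the coordinates $a_j$ of $a=x-y$. Lemma 4.1 gives $\mathcal A'$, and a vector $w\in\Gamma_{\mathcal A}(x,cA)$ with $|w_j-v_j-\Omega(a_j)|\le cA|a_j|$. Finally, $\Omega(a_j)$ differs from the $j$th coordinate of $\Omega(a)$ by $|a_j|\log(\|a\|/|a_j|)\le\|a\|$. ∎

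The central step is to choose these vectors as supergradients of a single function.

**PROPOSITION 4.3.** *Let $Y\subset\mathbb R^n$ be closed and definable, and let $\mathcal A$ be a frame. There is a definable function $\delta:Y\to(0,e^{-1}]$ with the following property. Given $z\in Y$, put $A=\log(1/\delta(z))$ and $Y_z=Y\cap B(z,\delta(z))$. Then there are $W:Y_z\to\mathbb R$ and $\xi:Y_z\to\mathbb R^n$ such that $W(z)=0$ and, for all $x,x'\in Y_z$,*

$$\xi(x)\in\Gamma_{\mathcal A}(x,A),\tag{4.2}$$
$$\|\xi(x)-\Omega(x-z)\|\le A\|x-z\|,\tag{4.3}$$
$$W(x')\le W(x)+\langle\xi(x),x'-x\rangle+Q(x'-x)+A\|x'-x\|^2.\tag{4.4}$$

*Proof.* It is enough to obtain these properties on $Y\cap B(z,\delta(z)/2)$ with $cA$ in place of $A$, because we can then replace $\delta$ by a fixed integer power of $\delta$. We may also refine $\mathcal A$.

We use induction on the complexity of $Y$, for all frames at once. If $Y$ is finite, take $W(z)=0$, $\xi(z)=0$ and $\delta(z)$ small enough.

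Otherwise take the refined frame $\mathcal A$ and the sets $M$, $Y'$ from Lemma 2.7. For $x\in M$ write $d=\operatorname{dist}(x,Y')$. Refine $\mathcal A$ to a frame $\mathcal A^*$ in which $Y'$ is a union of pieces, and let $\mathcal A'$ be the frame given by Lemma 4.2 for $\mathcal A^*$. The induction hypothesis for $(Y',\mathcal A')$ defines $\delta$ on $Y'$.

In two cases we first construct $W$ and, for each $x\in M\cap B(z,\delta(z)/2)$, a vector $\zeta$ such that

$$\operatorname{dist}\big(\zeta,\Gamma_{\mathcal A}(x,cA)\big)\le cAd,\tag{4.5}$$
$$\|\zeta-\Omega(x-z)\|\le cA\|x-z\|,\tag{4.6}$$
$$W(x')\le W(x)+\langle\zeta,x'-x\rangle+Q(x'-x)+cA\|x'-x\|^2\tag{4.7}$$

for all $x'\in Y\cap B(z,\delta(z)/2)$.

*Case 1: $z\in Y'$.* By induction we have $W$ and $\xi$ on $Y'_z$. For $y\in Y'_z$ put
$$\Phi_y(x)=W(y)+\langle\xi(y),x-y\rangle+Q(x-y)+2A\|x-y\|^2,$$
and extend $W$ by $W=\inf_{y\in Y_z'}\Phi_y$. By (4.4) this does not change $W$ on $Y'_z$.

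At points $x\in Y'_z$ the required properties hold. Indeed, (4.3) is inherited, (4.4) with $2A$ follows from $W\le\Phi_x$, and (4.2) with $cA$ is (4.1) with $y=x$.

Now let $x\in M\cap B(z,\delta(z)/2)$, and let $p$ be a point of $Y'$ nearest to $x$. Then $d\le\|x-z\|$, so $p\in Y'_z$. For $y\in Y'_z$ put $a=p-y$ and $b=x-p$.

The piece of $\mathcal A^*$ through $p$ lies in $Y'$, so $b$ is orthogonal to its tangent space at $p$. Carrying $\xi(y)$ from $y$ to $p$ by (4.1) therefore gives
$$|\langle\xi(y)+\Omega(a),b\rangle|\le cA\|a\|d.$$
In particular $\langle\xi(p),b\rangle=0$, and $\Phi_p(x)=W(p)+Q(b)+2Ad^2$. We have
$$\Phi_y(x)=\big[W(y)+\langle\xi(y),a\rangle+Q(a)\big]+\langle\xi(y)+\Omega(a),b\rangle+Q(b)+R(a,b)+2A\|a+b\|^2.$$
By (4.4) the bracket is at least $W(p)-A\|a\|^2$. With (2.2) we obtain
$$\Phi_y(x)\ge\Phi_p(x)+A\big(\|a\|^2-c\|a\|d-cd^2\big).$$

Hence $W(x)$ is finite, and there is a minimizing sequence $y_j$ with $\|x-y_j\|\le cd$. The vectors
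$$\zeta_j=\nabla\Phi_{y_j}(x)=\xi(y_j)+\Omega(x-y_j)+4A(x-y_j)$$
satisfy (4.5), by (4.1). They satisfy (4.6), by (4.3), (2.1) and $d\le\|x-z\|$. So a subsequence converges to a vector $\zeta$ with the same two properties. By the upper bound in (2.2),
$$W(x')\le\Phi_{y_j}(x')\le\Phi_{y_j}(x)+\langle\zeta_j,x'-x\rangle+Q(x'-x)+cA\|x'-x\|^2.$$
Passing to the limit gives (4.7).

*Case 2: $z\in M$.* Since $M$ is open in $Y$, Lemma 2.7(i) shows that all small $\delta\in(0,e^{-1}]$ have the following property: every $x\in Y\cap B(z,\delta)$ lies in $M$, satisfies $\|x-z\|^{1/2}\le d$, and satisfies $\delta\le|f(x)|\le1/\delta$ for each function $f$ of $\mathcal A$ with $f(x)\ne0$.

This property passes to smaller values of $\delta$. Let $\delta(z)$ be half the supremum of the numbers that have it. This is a definable function of $z$.

Put $W(x)=Q(x-z)$ and $\zeta=\Omega(x-z)$. Then $0\in\Gamma_{\mathcal A}(x,A)$ and $\|\zeta\|\le\|x-z\|^{1/2}\le d$, which gives (4.5). Inequality (4.6) is trivial, and (4.7) follows from (2.2).

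*Completion in both cases.* For $x\in M$ let $\xi(x)$ be the orthogonal projection of $\zeta$ onto $T_xM$. By (4.5) and Lemma 2.7(i), there is $w\in\Gamma_{\mathcal A}(x,cA)\subset T_xM$ with $\|\zeta-w\|\le cAd$. Hence
$$\|\xi(x)-w\|\le cAd,\qquad\|\zeta-\xi(x)\|\le cAd.$$
The first estimate and Lemma 2.7(ii) give (4.2) with $cA$. The second estimate and Lemma 2.7(iii) give
$$|\langle\zeta-\xi(x),x'-x\rangle|\le cAd\cdot\operatorname{dist}(x'-x,T_xM)\le cA\|x'-x\|^2,$$
so (4.7) yields (4.4) with $cA$.

In Case 1, (4.3) with $cA$ follows from (4.6) and $d\le\|x-z\|$. In Case 2, Lemma 2.7(iii) with $x'=z$ gives
$$\|\zeta-\xi(x)\|\le c\,\|\zeta\|\,\|x-z\|/d\le c\|x-z\|.$$
This completes the induction. ∎

We can now prove the logarithmic Pythagoras theorem.

**THEOREM 4.4.** *Let $f_1,\dots,f_N$ be proper, lsc and definable on $\mathbb R^n$. There is a definable function $\delta:\mathbb R^n\to(0,e^{-1}]$ with the following property. Given $z$, put $A=\log(1/\delta(z))$ and $B=B(z,\delta(z))$. Then there is $V:B\to\mathbb R$ such that*
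$$\big|V(x)-\omega(\|x-z\|)\big|\le A\|x-z\|^2\qquad(x\in B).\tag{4.8}$$
*Moreover, if $x,p\in B$, $\eta>0$, $p\in\operatorname{prox}_{\eta f_i}(x)$ and $s=\|x-p\|^2+\eta|f_i(p)|$, then*
$$\big|V(x)-V(p)-\omega(\|x-p\|)-2\eta\,\Omega(f_i(p))\big|\le As.\tag{4.9}$$
*If also $0<\alpha\le2$ and $x^+=x+\alpha(p-x)\in B$, then*
$$V(x)-V(x^+)\ge\alpha(2-\alpha)\,\omega(\|x-p\|)+2\alpha\eta\,\Omega(f_i(p))-As.\tag{4.10}$$

*Proof.* As before, it suffices to obtain the estimates with $cA$. Let $\mathcal A$ include the sets $\operatorname{dom}f_i$ and the functions $f_i$, extended by zero outside their domains. Take $\mathcal A'$ from Lemma 4.2, apply Proposition 4.3 to $(\mathbb R^n,\mathcal A')$, and put $V=2W$.

By (4.3), $\xi(z)=0$. Inequality (4.4), used in both directions between $x$ and $z$, gives
$$\langle\xi(x),x-z\rangle-Q(x-z)-A\|x-z\|^2\le W(x)\le Q(x-z)+A\|x-z\|^2.$$
Together with (4.3), this proves (4.8).

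Put $b=x-p$. The point $p$ minimizes $\eta f_i+\frac12\|\cdot-x\|^2$ on its piece of $\mathcal A$. So $\langle w,b\rangle=\eta f_i'(p)w$ for every $w$ tangent to this piece at $p$. Carrying $\xi(p)$ and $\xi(x)$ to $p$ by (4.1), we obtain
$$|\langle\xi(p),b\rangle-\eta\Omega(f_i(p))|\le cAs,\qquad|\langle\xi(x),b\rangle-\omega(\|b\|)-\eta\Omega(f_i(p))|\le cAs.$$
We also have $2Q(\alpha b)\le\alpha^2\omega(\|b\|)+c\|b\|^2$. Therefore (4.4) gives
$$V(x^+)\le V(x)-2\alpha\langle\xi(x),b\rangle+\alpha^2\omega(\|b\|)+cA\|b\|^2,$$
$$V(x)\le V(p)+2\langle\xi(p),b\rangle+\omega(\|b\|)+cA\|b\|^2.$$
The first inequality yields (4.10). Its case $\alpha=1$ and the second inequality yield (4.9). ∎

**ALGORITHM 4.5.** Fix $\varepsilon\in(0,1]$ and $x_0\in\mathbb R^n$. At step $k$ choose any index $i_k\in\{1,\dots,N\}$, any $\eta_k\ge\varepsilon$, any $\alpha_k\in[\varepsilon,2-\varepsilon]$ and any $p_k\in\operatorname{prox}_{\eta_kf_{i_k}}(x_k)$. Set
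$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kp_k,\qquad s_k=\|x_k-p_k\|^2+\eta_kf_{i_k}(p_k).$$

**THEOREM 4.6.** *Let $f_1,\dots,f_N:\mathbb R^n\to[0,+\infty]$ be lsc and definable, with a common zero $z$, and fix $\varepsilon\in(0,1]$. There is $\sigma(z)>0$ such that every run of Algorithm 4.5 with $\|x_0-z\|<\sigma(z)$ has the following properties.*

(i) *$\|x_k-z\|\le2\|x_0-z\|$ for all $k$, and $\sum_ks_k\le\frac4\varepsilon\|x_0-z\|^2$.*

(ii) *The sequence $x_k$ converges to a point $\bar x$, and $f_i(\bar x)=0$ for every index $i$ chosen infinitely often.*

(iii) *If, for some $\ell$, every index occurs among any $\ell$ consecutive steps, then $\|x_k-\bar x\|=O(k^{-\gamma})$ for some $\gamma>0$.*

*Proof.* Take $\delta$ from Theorem 4.4, fix an integer $q\ge7/\varepsilon$, and put $\sigma=\delta^q$. This is a definable function on $\mathbb R^n$.

(i) The following argument applies to any point $z$, and to any finite or infinite run that starts in $B(z,\sigma(z))$ and uses only functions vanishing at $z$. Comparing $p_k$ with $z$ in the definition of the proximal map gives
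$$2\eta_kf_{i_k}(p_k)+\|x_k-p_k\|^2\le\|x_k-z\|^2.\tag{4.11}$$
Put $t=\|x_0-z\|$. If $t=0$, the run is constant. Otherwise let $L=\log(1/t)$, so that $L\ge qA$ and $t\le\varepsilon$.

Suppose that $\|x_j-z\|\le2t$ for all $j\le k$. For these $j$, (4.11) shows that $\|x_j-p_j\|$ and $f_{i_j}(p_j)$ are at most $2t$. Also $p_j$ and $x_{j+1}$ are within $6t<\delta(z)$ of $z$. Since $\alpha_j(2-\alpha_j)\ge\varepsilon$, inequality (4.10) gives
$$V(x_j)-V(x_{j+1})\ge\big(\varepsilon(L-1)-A\big)s_j\ge\tfrac\varepsilon2Ls_j.$$
Summing, and using (4.8) and $\log6<2\le2A$, we get
$$(L-3A)\|x_{k+1}-z\|^2+\tfrac\varepsilon2L\sum_{j\le k}s_j\le(L+A)t^2.$$
As $L\ge7A$, both claims follow by induction.

(ii) Let $\bar x$ be a cluster point and $J=\{i:f_i(\bar x)=0\}$. By lower semicontinuity there is $\beta>0$ with $f_i\ge\beta$ on $B(\bar x,2\beta)$ for all $i\notin J$. If $x_k\in B(\bar x,\beta)$ and $i_k\notin J$, then $s_k\ge\min(\beta^2,\varepsilon\beta)$. Since $s_k\to0$, there is $k_0$ such that
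$$k\ge k_0\ \text{ and }\ x_k\in B(\bar x,\beta)\quad\Longrightarrow\quad i_k\in J.$$
Take $m\ge k_0$ with $\|x_m-\bar x\|<\min(\beta/2,\sigma(\bar x))$. By induction, using the argument of (i) at $\bar x$, all $k\ge m$ satisfy $\|x_k-\bar x\|\le2\|x_m-\bar x\|$ and $i_k\in J$. The number $\|x_m-\bar x\|$ can be made arbitrarily small, so (ii) follows.

(iii) Let $K$ be the set of common zeros, so that $\bar x\in K$. On the closed ball $X$ with centre $\bar x$ and radius $\sigma(\bar x)/2$, define
$$\rho(x)=\sum_i\inf_y\{f_i(y)+\|x-y\|^2\},\qquad h(x)=\inf\{\|x-z'\|:z'\in K,\ \|x-z'\|<\sigma(z')\}.$$
Both functions are definable and bounded. The function $\rho$ is continuous and vanishes exactly on $K\cap X$.

If $y_j\in X$ and $\rho(y_j)\to0$, every subsequence has a further subsequence converging to a point of $K$, and along it $h\to0$. Hence $\sup\{h(x):\rho(x)\le t\}\to0$ as $t\to0$. By definability, $h\le C\rho^\theta$ on $X$ for some $\theta\in(0,\frac12)$. Here and below $C$ is independent of $m$.

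Put $E_m=\sum_{k\ge m}s_k$. For large $m$ we have $x_m\in X$. Applying (i) from time $m$, at each point $z'$ admitted in $h(x_m)$, gives
$$E_m\le\tfrac4\varepsilon h(x_m)^2,\qquad\|x_m-\bar x\|\le3h(x_m).$$
For each $i$ choose $k\in[m,m+\ell)$ with $i_k=i$, and take $y=p_k$ in the definition of $\rho$. This gives $\rho(x_m)\le C(E_m-E_{m+\ell})$. With $1+\nu=1/(2\theta)$, we conclude that
$$E_m^{1+\nu}\le C(E_m-E_{m+\ell}).$$
Either $E_m$ is eventually zero, or $E_{m+\ell}^{-\nu}-E_m^{-\nu}\ge\nu/C$ for all large $m$. In both cases $E_m=O(m^{-1/\nu})$. Finally $\|x_m-\bar x\|\le CE_m^\theta$. ∎

**COROLLARY 4.7.** *Let $K_1,\dots,K_N\subset\mathbb R^n$ be closed subanalytic sets with a common point $z$. There is $\sigma>0$ such that every sequence $x_{k+1}\in P_{K_{i_k}}(x_k)$ with $\|x_0-z\|<\sigma$ converges to a point lying in all sets used infinitely often. Formula (1.1) holds with a constant depending only on the sets and on $z$. For the cyclic order, the distance to the limit is $O(k^{-\gamma})$ for some $\gamma>0$.*

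*Proof.* Intersect the sets with the closed unit ball about $z$. They become definable, and the projections of points of $B(z,\frac12)$ are unchanged. Apply Theorem 4.6 to their indicator functions, with $\varepsilon=\eta_k=\alpha_k=1$. Summing (4.9), and using (4.8) and Theorem 4.6(i), gives (1.1) with error at most $9A\|x_0-z\|^2$. ∎

**COROLLARY 4.8.** *Let $F_1,\dots,F_N\ge0$ be definable functions on $\mathbb R^n$ with $L$-Lipschitz gradients and a common zero $z$, and let $\varepsilon\le\lambda_kL\le2-\varepsilon$. For $x_0$ near $z$ and any order, the sequence $x_{k+1}=x_k-\lambda_k\nabla F_{i_k}(x_k)$ converges to a common zero of the functions used infinitely often.*

*Proof.* The function $H_i=\frac12\|\cdot\|^2-F_i/L$ is convex. Put $f_i=H_i^*-\frac12\|\cdot\|^2$. Then $f_i$ is lsc and definable, $f_i\ge F_i/L$, and $\operatorname{prox}_{f_i}=\nabla H_i$. Also $f_i(z)=0$, because $\nabla H_i(z)=z$. Apply Theorem 4.6 with $\eta_k=1$ and $\alpha_k=\lambda_kL$. ∎

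We return to the system (3.1).

**THEOREM 4.9.** *Let $\varphi_1,\dots,\varphi_N$ be proper, lsc and definable, let $\Theta\le1$, and let $(z_i)$ solve (3.1). For $k\ge1$ choose*
$$x_{N+1}^k=x_1^{k-1},\qquad x_i^k\in\operatorname{prox}_{\varphi_i}(x_{i+1}^k)\quad(i=N,\dots,1).$$
*If $x_1^0$ is close enough to $z_1$, then $(x_1^k,\dots,x_N^k)$ converges to a solution of (3.1), with error $O(k^{-\gamma})$ for some $\gamma>0$. For any constants $\kappa_i<1$ with $\Theta>1$, this conclusion fails for suitable quadratic $\varphi_i$.*

*Proof.* In the notation of Lemma 3.2, put $u_i^k=(x_i^k-z_i)/t_i$. By part (a) of that lemma the iteration is well defined, and
$$u_i^k\in\operatorname{prox}_{f_i}(u_{i+1}^k),\qquad u_{N+1}^{k+1}=\Theta u_1^k\in\operatorname{prox}_{f_0}(u_1^k).$$
This is a cyclic run of Algorithm 4.5 for $f_N,\dots,f_0$, started near their common zero $0$. Theorem 4.6 and Lemma 3.2(b) prove the first assertion.

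For the second, take $\varphi_i=-\frac{\kappa_i}2\|\cdot\|^2$. Then $z_i=0$ solves (3.1), while $x_1^k=\Theta^kx_1^0$. ∎

**REMARK 4.10.** (a) *Smoothness and prox-regularity cannot replace subanalyticity.* In $\mathbb R^2$ take the horizontal axis and the graph of $g(t)=e^{-1/t^2}(2+\sin t^{-4})$, with $g(0)=0$. These are uniformly prox-regular $C^\infty$ curves that meet only at the origin. Critical points of $g$ accumulate at $0$. For each small critical point $t\ne0$, the points $(t,0)$ and $(t,g(t))$ project onto each other, so the iterates oscillate forever.

(b) *The iterates may have infinite length, even when sampled once per cycle.* Hence Corollary 4.7 cannot come from a finite-length estimate of Łojasiewicz type. In $\mathbb R\times\mathbb C$ take
$$K_j=\{(t,\pm t^2e^{\pi\mathrm ij/3}):t\in\mathbb R\},\qquad j=1,2,3.$$
Starting at $(t_0,t_0^2)$ with small $t_0>0$, cyclic projections give $x_k=(t_k,t_k^2e^{\pi\mathrm ik/3})$. Here $t_{k+1}$ minimizes $(s-t_k)^2+s^4-s^2t_k^2$ over $s$. Thus $t_{k+1}=t_k-t_k^3+O(t_k^5)$, and $t_k^2\sim1/(2k)$. Since $\|x_{k+3}-x_k\|\ge t_k^2$, we have $\sum_k\|x_{3k+3}-x_{3k}\|=\infty$.
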